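# On the optimal number of solutions in a multiplicity theorem of Ricceri

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ricceri deduced from a minimax theorem that a Kirchhoff-type Neumann problem for the $p$-Laplacian, with right-hand side $\gamma(x)g'(u)-\lambda\beta(x)f'(u)$, has two solutions for some $\gamma$ in any dense convex subset of $L^\infty$. The main assumptions are that $g$ is strictly monotone and that $f$ is not quasi-convex and dominates $g$ at infinity. He asked whether *two* can be replaced by *three*. We prove that it can, and we study the best possible number when $f$ and $g$ are polynomials. This number is infinite unless $p=2$ and $g$ is affine. In that case it is at most $\deg f-1$ and, for almost every $f$, it equals the largest number of times that a convex combination of translates of $f'$ can cross a horizontal line. Every odd number greater than one occurs.

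&nbsp;

Throughout, $\Omega\subset\mathbf R^n$ is a bounded domain with smooth boundary and outward normal $\nu$, $p>1$ and $p'=p/(p-1)$. We write
$$\phi(s)=|s|^{p-2}s,\qquad \Delta_pu=\operatorname{div}\phi(\nabla u),\qquad t(u)=\int_\Omega|\nabla u|^p\,dx .$$

A pair of $C^1$ functions $f,g:\mathbf R\to\mathbf R$ is called *admissible* if:

$(a_1)$ $g'$ does not change sign and vanishes identically on no interval;

$(a_2)$ $f(\xi)/(|g(\xi)|+1)\to+\infty$ as $|\xi|\to\infty$;

$(a_3)$ $\max\{f(\xi_1),f(\xi_3)\}<f(\xi_2)$ for some $\xi_1<\xi_2<\xi_3$.

By *data* we mean numbers $a,\lambda>0$, a function $\beta\in L^\infty(\Omega)$ with $\inf_\Omega\beta>0$, and a bounded non-decreasing $C^1$ function $\chi:[0,+\infty[\to\mathbf R$. We put $K=a+\chi'$. This function may be non-monotone and unbounded. For $\gamma\in L^\infty(\Omega)$, consider the problem
$$-K(t(u))\,\Delta_pu+\lambda\beta(x)f'(u)=\gamma(x)g'(u)\ \text{ in }\Omega,\qquad \frac{\partial u}{\partial\nu}=0\ \text{ on }\partial\Omega .\tag{$P_\gamma$}$$
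Solutions are weak solutions in $W^{1,p}(\Omega)$, with all of $W^{1,p}(\Omega)$ as test functions. Changing the signs of $g$ and $\gamma$ if necessary, we always suppose $g'\ge0$.

Our starting point consists of two results of Ricceri.

**THEOREM A** ([11]). - *Let $X$ be a topological space and $Y$ a convex set in a real Hausdorff topological vector space. Let $\Psi:X\times Y\to\mathbf R$ be concave in $y$, and lower semicontinuous with compact sublevel sets in $x$. If $\sup_Y\inf_X\Psi<\inf_X\sup_Y\Psi$, then $\Psi(\cdot,y)$ has at least two global minima for some $y\in Y$.*

**THEOREM B** ([12], Theorem 6). - *Let $(f,g)$ be admissible, with subcritical growth if $n\ge p$, and let the data satisfy*
$$\lambda\, p\,\big(f(\xi_2)-\max\{f(\xi_1),f(\xi_3)\}\big)\int_\Omega\beta\,dx>2\sup|\chi| .$$
*Then every dense convex set $T\subseteq L^\infty(\Omega)$ contains a $\gamma$ for which $(P_\gamma)$ has at least two solutions.*

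Problem 1 of [12] asks whether Theorem B is true with three solutions. We ask, more generally, which number is the right one. Denote by $\mathcal N(p,f,g)$ the supremum of the integers $k$ with the following property: for all data, every dense convex subset of $L^\infty(\Omega)$ contains a $\gamma$ for which $(P_\gamma)$ has at least $k$ solutions.

For a polynomial $F$ and a probability measure $\mu$ on $\mathbf R$, put $(F*\mu)(\xi)=\int F(\xi+s)\,d\mu(s)$. If $f$ is a polynomial of even degree with positive leading coefficient, let $V(f)$ be the largest number of sign changes of a function
$$f'*\mu-\theta,\qquad \mu\text{ finitely supported},\quad\theta\in\mathbf R .$$
Thus $V(f)$ is odd and at most $\deg f-1$. Finally, for $\tau\in\mathbf R$, let
$$f_\tau=\sum_{j\ge0}\frac{\tau^j}{j!}f^{(2j)}$$
be the evolution of $f$ under the heat equation.

Our main result is the following.

**THEOREM 1.** - *Let $(f,g)$ be admissible.*

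$(i)$ *One has $\mathcal N(p,f,g)\ge3$.*

$(ii)$ *If $f,g$ are polynomials and either $p\ne2$ or $\deg g>1$, then $\mathcal N(p,f,g)=\infty$.*

$(iii)$ *If $f,g$ are polynomials and $\deg g=1$, then, for every $\tau>0$,*
$$V(f)\le\mathcal N(2,f,g)\le V(f_{-\tau})\le\deg f-1 .$$
*Moreover, $\mathcal N(2,f,g)=V(f)$ whenever $f$ lies outside a certain nowhere dense set of measure zero in the space of polynomials of its degree.*

The upper bound is obtained with $\chi=0$. So Theorem 1 remains true if, in the definition of $\mathcal N$, the data are restricted as in Theorem B.

Theorem 1 will follow from Theorems 2–6. We begin with the answer to Ricceri's question, which needs neither the growth condition nor the restriction on $\lambda$.

**THEOREM 2.** - *Let $(f,g)$ be admissible. For all data, every dense convex set $T\subseteq L^\infty(\Omega)$ contains a $\gamma$ for which $(P_\gamma)$ has at least three bounded solutions, two of which are global minima of*
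$$J_\gamma(u)=\frac1p\big(a\,t(u)+\chi(t(u))\big)+\int_\Omega\big(\lambda\beta f(u)-\gamma g(u)\big)dx .$$

PROOF. We first argue as in [12], Theorem 5, but we keep $\chi$ in the principal part. Give $X=\{u\in W^{1,p}(\Omega):f(u)\in L^1(\Omega)\}$ the weak topology. By $(a_2)$, for each $\gamma$ there are $c,C>0$ such that
$$H(x,\xi):=\lambda\beta(x)f(\xi)-\gamma(x)g(\xi)\ge c|f(\xi)|-C .$$
Since $f\to+\infty$ at infinity, Poincaré's inequality shows that the sublevel sets of $J_\gamma$ are bounded. They are sequentially weakly closed by Fatou's lemma and the monotonicity of $\chi$. Hence they are weakly compact.

On $X\times T$, put $\Psi(u,\gamma)=J_0(u)+\int_\Omega\gamma\,(g(\xi_2)-g(u))\,dx$. As $g$ is strictly increasing, the integral is non-positive for at least one of the constants $u=\xi_1$, $u=\xi_3$. It is unbounded above on $T$ unless $u=\xi_2$. Therefore
$$\sup_T\inf_X\Psi\le\max\{J_0(\xi_1),J_0(\xi_3)\}<J_0(\xi_2)=\inf_X\sup_T\Psi .$$
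By Theorem A, there is $\gamma\in T$ such that $J_\gamma$ has two global minima.

Let $b=\|\gamma\|_\infty/(\lambda\inf\beta)$. Let $m$ be the smallest global minimum point of $f+bg$, and $M$ the largest one of $f-bg$. Then $m\le M$. From
$$H=\lambda\beta(f-bg)+(\lambda\beta b-\gamma)g$$
we get $H_\xi(x,M)\ge0$ and $H(x,\xi)>H(x,M)$ for $\xi>M$. Likewise, $H_\xi(x,m)\le0$ and $H(x,\xi)>H(x,m)$ for $\xi<m$.

Let $\bar\xi$ be the point of $[m,M]$ nearest to $\xi$, and define $\tilde J$ by replacing $H$ with
$$H(x,\bar\xi)+H_\xi(x,\bar\xi)(\xi-\bar\xi)+|\xi-\bar\xi|^p .$$
If $u\ne\bar u$, passing from $u$ to $\bar u$ strictly decreases both $J_\gamma$ and $\tilde J$. So these functionals have the same global minima.

Now $\tilde J$ is $C^1$ and coercive. It satisfies the Palais–Smale condition, because $K\ge a$ is continuous and $-\Delta_p$ is of type $(S_+)$. Having two global minima, it has a third critical point, by the theorem of Pucci and Serrin [10]. Testing with $(u-M)^+$ and $(m-u)^+$ shows that each critical point $u$ of $\tilde J$ has values in $[m,M]$, and hence solves $(P_\gamma)$. △

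The next result gives the upper bound in $(iii)$. Its point is that $\lambda_0$ does not depend on $\gamma$. Since $\gamma$ is arbitrary, the solutions are neither uniformly bounded nor close to constants.

**THEOREM 3.** - *Let $f$ be a polynomial of even degree $d+1\ge4$ with positive leading coefficient, and let $\tau>0$. There is $\lambda_0>0$ such that, for $0<\lambda<\lambda_0$ and every $\gamma\in L^\infty(\Omega)$, the problem*
$$-\Delta u+\lambda f'(u)=\gamma\ \text{ in }\Omega,\qquad\frac{\partial u}{\partial\nu}=0\ \text{ on }\partial\Omega\tag{1}$$
*has at most $V(f_{-\tau})$ solutions, and so at most $d$.*

PROOF. Suppose that $(1)$ has $N\ge2$ distinct solutions for $(\lambda,\gamma)=(\lambda_k,\gamma_k)$, where $\lambda_k\to0$. We must show that $N\le V(f_{-\tau})$. We pass to subsequences freely and denote the mean over $\Omega$ by $\langle\cdot\rangle$.

*Step 1: reduction to one complex variable.* Each solution $u$ is bounded, as one sees by testing with $(\pm u-M)^+$ for large $M$. Choose one of the $N$ solutions, $u_k$, and put
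$$P_k(x,z)=f'(u_k(x)+z)-f'(u_k(x))=\sum_{j=1}^da_{jk}(x)z^j,\qquad H_k(x,z)=\sum_{j=2}^da_{jk}(x)z^j .$$
The $N$ differences $w=u-u_k$ solve the Neumann problem for
$$-\lambda_k^{-1}\Delta w+P_k(x,w)=0 .\tag{2}$$
Fix $R>0$ such that $f'(\xi+s)>f'(\xi)$ for all $\xi\in\mathbf R$ and $s\ge R$. Testing $(2)$ with $(\pm w-R)^+$ gives $|w|\le R$.

Choose $\Lambda>0$ so large that
$$f''(\xi)+\Lambda\ge\Lambda/2,\qquad|f''(\xi+z)-f''(\xi)|\le\tfrac14(f''(\xi)+\Lambda)$$
for all $\xi\in\mathbf R$ and all complex $z$ with $|z|\le8R$. Put $W_k=a_{1k}+\Lambda$. Then $|\partial_zH_k|\le W_k/4$ for $|z|\le8R$.

Let $G_k$ be the inverse of $-\lambda_k^{-1}\Delta+W_k$ under the Neumann condition, acting on $L^\infty(\Omega;\mathbf C)$. By the maximum principle,
$$\|G_kh\|_\infty\le\|h/W_k\|_\infty .$$
If $\langle h\rangle=0$, let $\zeta$ be the Neumann solution of $-\Delta\zeta=\lambda_kh$ with mean zero. Then $G_kh=\zeta-G_k(W_k\zeta)$, whence
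$$\|G_kh\|_\infty\le2\|\zeta\|_\infty\le C(\Omega)\lambda_k\|h\|_\infty .$$
Consequently, for large $k$ and complex $c$ with $|c|<2R$, the map
$$w\mapsto G_k\big(\Lambda c+\Lambda(w-\langle w\rangle)-H_k(\cdot,w)\big)$$
has Lipschitz constant at most $1/2$ on the ball $\|w\|_\infty\le8R$. Its value at $0$ has norm at most $4R$. So it has a unique fixed point $w_k(c)$ in this ball, which is holomorphic in $c$. With $\Phi_k(c)=\langle w_k(c)\rangle-c$, the function $w=w_k(c)$ satisfies
$$-\lambda_k^{-1}\Delta w+P_k(x,w)=-\Lambda\Phi_k(c).\tag{3}$$
A real solution $w$ of $(2)$ is the fixed point corresponding to $c=\langle w\rangle$. Hence $\Phi_k$ has $N$ distinct zeros in $[-R,R]$. By Montel's theorem, $\Phi_k\to\Phi$ locally uniformly in the disc $|c|<2R$.

*Step 2: comparison with a polynomial.* Multiply $(3)$ by the complex conjugate of $w$, integrate and take real parts. Since $|H_k(x,w)|\le W_k|w|/4$, we get $\int_\Omega|\nabla w_k(c)|^2dx\le C\lambda_k$. So $w_k(c)$ converges in $L^2$ to the constant $\omega=c+\Phi(c)$.

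Put $\psi_k=G_k1$. Then $0\le\psi_k\le2/\Lambda$ and $\langle W_k\psi_k\rangle=1$. We may assume that $\langle\psi_k\rangle\to\vartheta\ge0$. For $j\ge2$ and every $\varepsilon>0$, a comparison of degrees gives $|a_{jk}|\le\varepsilon W_k+C_\varepsilon$, with $C_\varepsilon$ independent of $k$. Thus, for bounded $h$,
$$\langle|a_{jk}h|\psi_k\rangle\le\varepsilon\|h\|_\infty+C_\varepsilon\langle|h|\psi_k\rangle\qquad(j\ge2).\tag{4}$$
It follows that the real polynomials
$$Q_k(z)=\langle P_k(\cdot,z)\psi_k\rangle=(1-\Lambda\langle\psi_k\rangle)z+\langle H_k(\cdot,z)\psi_k\rangle$$
have bounded coefficients, and we may assume that $Q_k\to Q$. Testing $(3)$ with $\psi_k$ gives
$$\langle w\rangle-\Lambda\langle w\psi_k\rangle+\langle H_k(\cdot,w)\psi_k\rangle=-\Lambda\langle\psi_k\rangle\Phi_k(c).$$
Using $(4)$ with $h=w_k(c)^j-\omega^j$, we pass to the limit and find
$$Q(c+\Phi(c))=-\Lambda\vartheta\,\Phi(c).\tag{5}$$

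If $\vartheta=0$, then $(4)$ gives $Q(z)=z$, and so $\Phi(c)=-c$. By Hurwitz's theorem, this contradicts $N\ge2$. Hence $\vartheta>0$. As $a_{dk}$ is the leading coefficient of $f'$, the polynomial $Q$ has degree $d$.

By $(5)$, $Q(c)=-\Lambda\vartheta\Phi(c)-[Q(c+\Phi(c))-Q(c)]$ is the product of $\Phi(c)$ and a holomorphic function. In particular, $\Phi\not\equiv0$. By Hurwitz's theorem, $\Phi$ has at least $N$ zeros in $[-R,R]$, counted with multiplicity. The same is therefore true of $Q$.

*Step 3: splitting multiple roots.* Put $F=f_{-\tau}$. Let $\mathcal A$ be the affine space of real polynomials of degree $d$ with the same leading coefficient as $f'$. Let $\mathcal C\subset\mathcal A$ consist of the polynomials $F'*\mu-\theta$ with $\mu$ finitely supported.

Up to an additive constant,
$$F'*\mu=F'+\sum_{j=1}^{d-1}\frac{m_j}{j!}F^{(j+1)},$$
where the $m_j$ are the moments of $\mu$. So $m_1,\dots,m_{d-1}$ and the additive constant are affine coordinates on $\mathcal A$. In these coordinates, $\mathcal C$ is the product of $\mathbf R$ and the convex hull of the curve $(s,\dots,s^{d-1})$.

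Now $f'=F'*\mu$ for the centred Gaussian measure $\mu$ of variance $2\tau$. Its moment vector is interior to that convex hull, since every non-zero non-negative polynomial has a positive Gaussian integral. Therefore
$$f'\in\operatorname{int}\mathcal C.\tag{6}$$

Let $\mu_k$ be the distribution of $u_k$ under the probability measure proportional to $\psi_k\,dx$. Then $Q_k/\langle\psi_k\rangle=f'*\mu_k-\theta_k$ for a constant $\theta_k$. These polynomials converge, so the first $d-1$ moments of $\mu_k$ converge. Hence the affine maps $A_k(S)=S*\mu_k-\theta_k$ of $\mathcal A$ converge to an affine map $A$, with $A(f')=Q/\vartheta$. The linear part of $A$ is triangular with unit diagonal, so $A$ is bijective.

Since $A_k(\mathcal C)\subseteq\overline{\mathcal C}$, relation $(6)$ shows that $Q/\vartheta$ is interior to $\overline{\mathcal C}$. The polynomials in $\mathcal A$ having at least $N$ simple real roots form an open set whose closure contains $Q/\vartheta$. This set must then meet $\mathcal C$, and so $N\le V(F)$. △

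REMARK 1. - For cubic nonlinearities near the first eigenvalue, the bound three goes back to Ruf [13] and to Church, Dancer and Timourian [6]. Farther from that eigenvalue, five solutions can occur [14]; see also the survey [4]. For $n=1$ and a fixed analytic equation with a priori bounds, finiteness of the set of solutions is proved in [3]. We know of no earlier result giving the bound $d$, uniformly in $\gamma$, for all odd degrees and all dimensions.

The lower bounds will come from sub- and supersolutions. Let $\kappa>0$, and let $v\in C^1(\overline\Omega)$ satisfy the Neumann condition, with $\Delta_pv\in L^\infty(\Omega)$. We call
$$-\kappa\Delta_pv+\lambda\beta f'(v)-\gamma g'(v)$$
the *residual* of $v$. We say that $v$ is a *strict subsolution* if the residual is bounded above by a negative constant, and a *strict supersolution* if it is bounded below by a positive constant. Below, functions with odd index are subsolutions and functions with even index are supersolutions. The constants will be uniform for $\kappa$ in an interval $I=[a,a+\eta]$, so the inequalities persist for all nearby $\gamma$.

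The range of $K$ need not lie in $I$. When $g$ is affine, the following proposition removes this difficulty.

**PROPOSITION 1.** - *Let $g(\xi)=\xi$, and fix $f\in C^1(\mathbf R)$, the data and $\eta,R>0$. Let $U\in C^1(\overline\Omega)$ be constant near $\partial\Omega$, with $\Delta_pU\in L^\infty(\Omega)$ and $\|U\|_\infty\le R$. If $t(U)$ exceeds a constant independent of $U$, there is a continuous function $\tilde K:[0,+\infty[\to I$ with the following property. If $\|\gamma+a\Delta_pU\|_\infty\le R$, $\|u\|_\infty\le R$, and $u$ solves $(P_\gamma)$ with $\tilde K$ in place of $K$, then $u$ solves $(P_\gamma)$.*

PROOF. Suppose first that such a $u$ solves the problem with a constant $\kappa\in I$ in place of $K$. Put $U_\kappa=(a/\kappa)^{p'-1}U$, so that $\kappa\Delta_pU_\kappa=a\Delta_pU$. Testing with $u-U_\kappa$ and using Hölder's inequality, we obtain
$$\big(\|\nabla u\|_p^{p-1}-\|\nabla U_\kappa\|_p^{p-1}\big)\big(\|\nabla u\|_p-\|\nabla U_\kappa\|_p\big)\le C,$$
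with $C$ independent of $U,u,\gamma,\kappa$. Hence, uniformly as $t(U)\to\infty$,
$$t(u)/t(U)=(a/\kappa)^{p'}+o(1).\tag{7}$$
Since $\chi'$ is integrable, for large $t(U)$ there is $\kappa_*\in[a+3\eta/5,\,a+4\eta/5]$ such that $t_*=(a/\kappa_*)^{p'}t(U)$ satisfies $K(t_*)<a+\eta/2$. Define
$$\tilde K(s)=\min\{K(\max\{s,t_*\}),\,a+\eta\}.$$
Let $u$ solve the modified problem, and put $\kappa=\tilde K(t(u))$. If $t(u)\le t_*$, then $\kappa<a+\eta/2$, and $(7)$ gives $t(u)>t_*$, a contradiction. So $t(u)>t_*$, and now $(7)$ gives $\kappa<a+\eta$. Therefore $\kappa=K(t(u))$. △

**THEOREM 4.** - *Let $p=2$, $g(\xi)=\xi$, and let $f$ be a polynomial such that $(f,g)$ is admissible. For all data, $(P_\gamma)$ has at least $V(f)$ solutions for every $\gamma$ in a non-empty open subset of $L^\infty(\Omega)$.*

PROOF. Write $V(f)=2k-1$. There are a finitely supported $\mu$, a number $\theta$, points $c_1<\dots<c_{2k}$ and $\eta>0$ such that
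$$e_i(\kappa):=\int f'(c_i+as/\kappa)\,d\mu(s)$$
satisfies $(-1)^i(e_i(\kappa)-\theta)>0$ for all $i$ and all $\kappa\in I$.

Choose uniformly bounded functions $U_j\in C_0^\infty(\Omega)$ such that $t(U_j)\to\infty$ and $F(U_j)\to\int F\,d\mu$ weakly-star for every continuous $F$. To obtain them, evaluate at $jx_1$ a periodic step function with distribution $\mu$, modify it on a set of small measure, and add a small, rapidly oscillating function.

Put $\gamma_j=-a\Delta U_j+\lambda\beta\theta$. Let $z_{i,\kappa}$ be the Neumann solution of
$$-\kappa\Delta z+z=\lambda\beta\big(e_i(\kappa)-f'(c_i+aU_j/\kappa)\big).$$
The right-hand side tends weakly-star to $0$ as $j\to\infty$, even if $\kappa$ varies with $j$. By elliptic compactness, $z_{i,\kappa}\to0$ in $C(\overline\Omega)$, uniformly in $\kappa$. For $\gamma=\gamma_j$, the residual of
$$v_{i,\kappa}=c_i+aU_j/\kappa+z_{i,\kappa}$$
is then $\lambda\beta(e_i(\kappa)-\theta)+o(1)$ in $L^\infty$.

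Fix $j$ large and $\gamma$ near $\gamma_j$. Then $v_{1,\kappa}<\dots<v_{2k,\kappa}$ are alternately strict sub- and supersolutions. They are bounded independently of $j$, so Proposition 1 applies and gives $\tilde K$.

For $M$ large, the Neumann solution operator
$$S_\kappa u=(-\kappa\Delta+M)^{-1}\big(Mu-\lambda\beta f'(u)+\gamma\big)$$
preserves order on $[v_{1,\kappa},v_{2k,\kappa}]$. If $i<l$, with $i$ odd and $l$ even, it maps $[v_{i,\kappa},v_{l,\kappa}]$ into its interior in $C(\overline\Omega)$. Hence the compact maps
$$(u,\kappa)\mapsto\big(S_\kappa u,\ (1-s)\tilde K(t(S_\kappa u))+sa\big),\qquad0\le s\le1,$$
have no fixed point on the boundary, relative to $C(\overline\Omega)\times I$, of
$$O_{i,l}=\{(u,\kappa):v_{i,\kappa}<u<v_{l,\kappa}\text{ on }\overline\Omega\}.$$
For $s=1$, the fixed point index on $O_{i,l}$ is that of $S_a$ on an invariant order interval, namely $1$. So it is $1$ for $s=0$ as well.

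We now count as in Amann's three solutions theorem [1]. For odd $i$, there is a fixed point in each of the $k$ sets $O_{i,i+1}$. There is also one in each of the $k-1$ sets $O_{i,i+3}\setminus(\overline{O_{i,i+1}}\cup\overline{O_{i+2,i+3}})$, where the index is $-1$. All these sets are disjoint, and at a fixed point $\kappa$ is determined by $u$. We thus have $2k-1$ distinct functions $u$, and they solve $(P_\gamma)$ by Proposition 1. △

REMARK 2. - Changing the effective nonlinearity by a rapidly oscillating force is the classical idea of averaging. Specially designed forcing terms were used by Ortega [9] to obtain many periodic solutions of the pendulum equation. Mollified step functions were used by Calanchi, Tomei and Zaccur [5] to obtain four solutions of non-convex Ambrosetti–Prodi problems. Theorem 3 shows that, for almost every polynomial $f$ and small $\lambda$, no forcing term in $(1)$ does better than averaging.

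We turn to assertion $(ii)$. We shall build many regions in each of which a solution can choose independently between two states.

**THEOREM 5.** - *Let $p\ne2$, $g(\xi)=\xi$, and let $f$ be a polynomial such that $(f,g)$ is admissible. For all data and every $N$, problem $(P_\gamma)$ has at least $2^N$ solutions for every $\gamma$ in a non-empty open subset of $L^\infty(\Omega)$.*

PROOF. Fix $N$ disjoint closed balls of radius $2r$ in $\Omega$. A function of $\rho\in[0,2r]$ will be regarded as a radial function on each ball, extended outside the balls by its value at $2r$. We take
$$\gamma=-a\Delta_pU+\lambda\beta\theta$$
for two such functions $U,\theta$, and put $Z=a\phi(U')$. The function $Z$ and four further functions $y_1,\dots,y_4$ will be Lipschitz and will vanish at $0$ and $2r$. Given constants $c_1=c_3<c_2=c_4$, define
$$v_{i,\kappa}(\rho)=c_i-\int_\rho^{2r}\phi^{-1}\big((Z+y_i)/\kappa\big)\,ds .$$
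The residual of $v_{i,\kappa}$ is
$$-y_i'-\frac{n-1}{\rho}\,y_i+\lambda\beta\big(f'(v_{i,\kappa})-\theta\big).\tag{8}$$
We shall arrange that, for $\kappa\in I$, these functions are alternately strict sub- and supersolutions, and that
$$v_{1,\kappa}<v_{2,\kappa},\qquad v_{3,\kappa}<v_{4,\kappa},\qquad\max_{\kappa\in I}v_{2,\kappa}(0)<\min_{\kappa\in I}v_{3,\kappa}(0).\tag{9}$$
Moreover, $t(U)$ will be as large as we please, while $\eta$ and the bounds on $U,\theta,v_{i,\kappa}$ stay fixed.

Let us first see that this suffices. Take $\tilde K$ from Proposition 1. In each ball choose one of the pairs $(v_{1,\kappa},v_{2,\kappa})$, $(v_{3,\kappa},v_{4,\kappa})$. This gives a strict subsolution and a strict supersolution $\underline v_\kappa<\overline v_\kappa$ on $\Omega$.

For $(u,\kappa)\in L^p(\Omega)\times I$, let $\bar u$ be the truncation of $u$ between these two functions, and let $z$ be the Neumann solution of
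$$-\kappa\Delta_pz+\phi(z)=\phi(\bar u)-\lambda\beta f'(\bar u)+\gamma .$$
By Schauder's theorem, $(u,\kappa)\mapsto(z,\tilde K(t(z)))$ has a fixed point. Testing with $(u-\overline v_\kappa)^+$ and $(\underline v_\kappa-u)^+$ gives $u=\bar u$. So $u$ solves $(P_\gamma)$, by Proposition 1. By $(9)$, the $2^N$ choices give different solutions. The same argument applies to all nearby $\gamma$.

*The case $p<2$.* Let $s_0$ be the smallest local maximum point of $f'$. Choose $s_1>s_0$ so that $f'<f'(s_0)$ on $]-\infty,s_1]\setminus\{s_0\}$. Choose $s_-<s_0$, $s_+>s_1$ and $\theta_0$ with
$$f'(s_-)<\theta_0<\min_{[s_0,+\infty[}f',\qquad f'(s_+)>f'(s_0).$$
Put $w_1=s_-$ and $w_2=s_0$. Take smooth functions $w_3,w_4$, constant near $0$ and near $2r$, such that:

- $w_3<s_1$, $w_3(0)>s_0$, $w_3=s_-$ on $[r,2r]$, and $\Delta w_3>0$ wherever $w_3=s_0$;
- $w_4\ge s_0$, $w_4=s_+$ on $[0,r]$, and $w_4(2r)=s_0$.

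Set $c_i=w_i(2r)$ and $y_i=\varepsilon w_i'$. Let $\theta=f'(s_0)-\varepsilon^2$ for $\rho<r$, and $\theta=\theta_0$ elsewhere. Then $(8)$ becomes
$$-\varepsilon\Delta w_i+\lambda\beta(f'(v_{i,\kappa})-\theta).$$
There is $\delta>0$ such that, for all small $\varepsilon$ and $i=1,3,4$, this has the required strict sign whenever $\|v_{i,\kappa}-w_i\|_\infty\le\delta$. Indeed, the second term has that sign and dominates, except for $i=3$ near the set $\{w_3=s_0\}$. There the sum is at most $-c\varepsilon+C\varepsilon^2$. We take $\delta$ so small that these bounds, for all four indices, also imply $(9)$.

Since $p'>2$, the function
$$h(z)=\frac1{2\pi}\int_0^{2\pi}\phi^{-1}(z+\sin s)\,ds$$
is $C^1$, with $h(0)=0$ and $h'(0)>0$. Define $U$ and $\varepsilon$ by
$$Z(\rho)=A\sin(j\pi\rho/r),\qquad U(2r)=0,\qquad\varepsilon=a^{p'-1}A^{2-p'}/h'(0).$$
Thus $\varepsilon\to0$ as $A\to\infty$.

For fixed $A$ and $j\to\infty$, we have $U\to0$ uniformly and $t(U)\ge cA^{p'}$. Also, $v_{i,\kappa}$ converges, uniformly in $(\rho,\kappa)$, to a function whose derivative is
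$$(A/\kappa)^{p'-1}h(\varepsilon w_i'/A).$$
As $A\to\infty$, this tends uniformly to $(a/\kappa)^{p'-1}w_i'$. Choose first $\eta$ small, then $A$ large, then $j$ large. We obtain $\|v_{i,\kappa}-w_i\|_\infty\le\delta$. Finally, $v_{2,\kappa}\to s_0$ as $j\to\infty$, and $f'(s_0)-\theta\ge\varepsilon^2$. So $v_{2,\kappa}$ is a strict supersolution for large $j$.

*The case $p>2$.* Choose $s_0$ with $f''(s_0)<0$. Let $\psi$ be smooth, constant near $0$ and near $2r$, positive on $[0,r[$ and non-positive on $[r,2r]$, with $\Delta_p\psi>0$ at $\rho=r$. Put
$$w_3=\delta\psi-\delta',\qquad w_2=-w_3 .$$
Fix $W>1$ with $f'(s_0-W)<f'(s_0)<f'(s_0+W)$. Let $w_4>0$ be smooth, equal to $W$ on $[0,r]$ and to $w_2$ near $2r$. Put $w_1=-w_4$.

If first $\delta>0$ and then $\delta'>0$ are chosen small, we have $w_3<w_4$, $w_3(0)>0$ and
$$(-1)^i\big[-a\Delta_pw_i+\lambda\beta(f'(s_0+w_i)-f'(s_0))\big]\ge c>0\tag{10}$$
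for $\rho\le r$. This is clear for $i=1,4$. For $i=2,3$, it suffices to check it with $\delta'=0$. Near $\rho=r$ both terms have the right sign, the first one strictly. Elsewhere the second term, of order $\delta$, dominates the first, which is $O(\delta^{p-1})$.

On $[r,2r]$, the functions $(-1)^iw_i$ have positive minima. Since $f''\to+\infty$, inequality $(10)$ holds there with a sufficiently large $s_1$ in place of $s_0$.

Let $\theta=f'(s_0)$ for $\rho<r$, and $\theta=f'(s_1)$ elsewhere. Let $U$ be smooth and monotone, equal to $s_0$ on $[0,r]$ and to $s_1$ on $[r+\sigma,2r]$. Let $\zeta$ be the piecewise linear function with values $0,0,\sigma,0$ at $0,r,r+\sigma,2r$. Put
$$c_i=s_1+w_i(2r),\qquad y_i=a\phi(w_i')-(-1)^iB\zeta .$$
Since $\phi^{-1}$ is Hölder continuous on $\mathbf R$, for fixed $B$ we have $\|v_{i,\kappa}-U-w_i\|_\infty\to0$ as $(\eta,\sigma)\to(0,0)$. This gives $(9)$.

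Outside $[r,r+\sigma]$, the required sign of $(8)$ follows from $(10)$, because $\zeta$ and $\zeta'$ are $O(\sigma)$ there. On $[r,r+\sigma]$, it follows from $\zeta'=1$, provided $B$ has been fixed large enough, independently of $\eta$ and $\sigma$. Finally, $t(U)\ge c\sigma^{1-p}\to\infty$ as $\sigma\to0$ with $\eta$ fixed. △

When $g$ is not affine, Proposition 1 is not available. We control the nonlocal coefficient by minimality instead.

**THEOREM 6.** - *Let $(f,g)$ be an admissible pair of polynomials with $\deg g>1$. For every $p>1$, all data and every $k$, problem $(P_\gamma)$ has at least $k$ solutions for every $\gamma$ in a non-empty open subset of $L^\infty(\Omega)$.*

PROOF. Let $f_*\xi^d$ and $g_*\xi^q$ be the leading terms of $f'$ and $g'$. Then $f_*,g_*>0$, $d$ is odd, $q$ is even and $2\le q<d$. For functions $v,\Gamma$ of one variable $y$, put
$$\mathcal Lv=\begin{cases}-a(\phi(v'))'+b\,v^q(v^{d-q}-\Gamma)&\text{if }d+1>p,\\ -a(\phi(v'))'-a\,\Gamma v^q&\text{if }d+1\le p,\end{cases}$$
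where $b$ ranges over $[\lambda f_*\inf\beta,\ \lambda f_*\|\beta\|_\infty]$.

*Step 1: four profiles.* We construct $Y>0$, a bounded function $\Gamma$, and even functions $v_1,\dots,v_4$ on $[-Y,Y]$, with $\phi(v_i')$ Lipschitz and zero at $\pm Y$. They will satisfy $(-1)^i\mathcal Lv_i\ge c>0$ for all $b$, as well as
$$v_1<v_2,\qquad v_3<v_4,\qquad v_3(0)>\max\{v_2(0),0\},$$
$$c_-:=v_1(Y)=v_3(Y)<c_+:=v_2(Y)=v_4(Y)<0 .$$

Suppose that $d+1>p$. Let $\Gamma=m/\varepsilon$ on $[-\varepsilon,\varepsilon]$ and $\Gamma=-1$ elsewhere, and put $v_1=-2$.

To define $v_3$, start from
$$v=-2+3\big((1-|y|/y_0)^+\big)^{p'} .$$
For $0<|y|<y_0$ we have $(\phi(v'))'=(3p')^{p-1}y_0^{-p}$. So, if $y_0$ is small, $\mathcal Lv\le-c$ wherever $\Gamma=-1$. Obtain $v_3$ by modifying $v$ on $[-\varepsilon,\varepsilon]$ so that $\phi(v_3')$ is linear there. For small $\varepsilon$, on that interval we have $1/2\le v_3\le1$ and
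$$\mathcal Lv_3\le C/\varepsilon+b(1-2^{-q}m/\varepsilon).$$
This is negative if $m$ is fixed large, independently of $\varepsilon$.

Next, let $z$ be even, equal to $-|y|^{p'}$ near $0$ and to $-1/2$ for $|y|\ge1$, with $\phi(z')$ Lipschitz and $-1/2\le z<0$ for $y\ne0$. Put $v_2(y)=z(y/y_1)$. If $y_1$ is large and $\Gamma$ is replaced by $-1$, then $\mathcal Lv_2\ge c$. Indeed, near $0$ the first term is positive and the second is non-negative, while elsewhere the second dominates. Restoring $\Gamma$ changes $\mathcal Lv_2$ by $O(\varepsilon^{qp'-1})$. We fix $\varepsilon$ so small that the sign is preserved.

Finally, fix $W>1$ with $W^{d-q}>m/\varepsilon$. Let $\tilde z\ge-1/2$ be even, equal to $W$ near $0$ and to $-1/2$ for $|y|\ge1$, with $\phi(\tilde z')$ Lipschitz and $(\phi(\tilde z'))'\le-c$ near the zeros of $\tilde z$. By the same reasoning, $v_4(y)=\tilde z(y/y_2)$ has the required properties for large $y_2$. Take $Y>\max\{y_0,y_1,y_2\}$.

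Suppose now that $d+1\le p$, so that $q<p-1$. We first let $\Gamma$ be the measure with mass $m\ell^{1-p}$ at $0$, mass $2^q$ at $\pm\ell$ and mass $-1$ at $\pm(\ell+1)$. Let $v$ be even and piecewise linear, with values $(z_0,z_1,z_2)$ at $0,\ell,\ell+1$, and constant beyond. The masses of $\mathcal Lv/a$ at these three points are
$$\ell^{1-p}\big(2\phi(z_0-z_1)-mz_0^q\big),\qquad\phi(z_1-z_2)-(2z_1)^q+O(\ell^{1-p}),\qquad z_2^q-\phi(z_1-z_2).$$
With $A'=A+(3A/2)^{q/(p-1)}$, take for $v_1,\dots,v_4$ the triples
$$(-A,-A,-A'),\qquad(0,-\delta,-\tfrac12),\qquad(1,-A,-A'),\qquad(W,-\delta,-\tfrac12).$$
Choose $\delta$ small and then $A,m,W,\ell$ large, in this order. All the masses of $\mathcal Lv_i$ then have the sign $(-1)^i$.

Now spread each mass of $\Gamma$ uniformly over an interval of radius $\varepsilon$, and put $Y=\ell+1+\varepsilon$. Replace $\phi(v_i')$ by an odd continuous function, zero at $\pm Y$, which is affine on each of these intervals. Between them, let it have slope $-(-1)^i\varepsilon$ and differ from the old value by $O(\varepsilon)$. Recover $v_i$ by integration, keeping its value at $Y$. For small $\varepsilon$, all the required properties hold.

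*Step 2: placing the profiles in $\Omega$.* Let $L\to\infty$. From now on, constants are independent of $L$. Put $\sigma=L^{1-(d+1)/p}$ if $d+1>p$, and $\sigma=1/L$ otherwise. Then
$$\sigma\to0,\qquad M:=(L/\sigma)^p\to\infty,\qquad L^{d+1}\le M .$$
Fix a closed ball of centre $x_0$ and radius $2r$ in $\Omega$. Its outer annulus $r<|x-x_0|<2r$ contains $N\ge c/\sigma$ disjoint shells
$$|x-x_0|=r_l+\sigma y,\qquad|y|<Y .$$
On these shells put
$$\gamma=\lambda\beta\frac{f_*}{g_*}L^{d-q}\,\Gamma(y)\quad\text{if }d+1>p,\qquad\gamma=\frac a{g_*}ML^{-q-1}\,\Gamma(y)\quad\text{otherwise}.$$
The residual of $Lv_i(y)$ on a shell is
$$\frac ML\big(\mathcal Lv_i+O(|\kappa-a|)+o(1)\big).$$
Outside the shells put $\gamma=\lambda\beta\,(f'/g')(Lc_0)$, where $c_-<c_0<c_+$. As $f'/g'$ is strictly increasing near $-\infty$, the constants $Lc_-$ and $Lc_+$ have there a strictly negative and a strictly positive residual, respectively.

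Let $E$ be any set of at least $N/2$ shells. Define $(\underline v,\overline v)$ to be $(Lv_3,Lv_4)$ on the shells of $E$, $(Lv_1,Lv_2)$ on the other shells, and $(Lc_-,Lc_+)$ elsewhere. For a fixed small $\eta$ and large $L$, these are an ordered strict subsolution and supersolution for every $\kappa\in I$.

Different sets $E$ give disjoint order intervals, and there are at least $2^{N-1}$ of them. It remains to find a solution in each interval. The argument applies equally to all sufficiently close $\gamma$.

*Step 3: the nonlocal term.* Put $h(x,\xi)=\lambda\beta f'(\xi)-\gamma g'(\xi)$. For $\underline v(x)\le\xi\le\overline v(x)$ we have
$$|\xi|\le C_0L,\qquad|h|\le C_0M/L,\qquad|h_\xi|\le C_0M/L^2 .$$
Let $\bar\xi$ be the truncation of $\xi$ to this interval, and set
$$\tilde h(x,\xi)=h(x,\bar\xi)+\frac{2C_0M}L\max\Big\{-1,\min\Big\{\frac{\xi-\bar\xi}L,1\Big\}\Big\}.$$
The functional
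$$\tilde J(u)=\frac1p\big(a\,t(u)+\chi(t(u))\big)+\int_\Omega\int_0^{u(x)}\tilde h(x,\xi)\,d\xi\,dx$$
is $C^1$, coercive and sequentially weakly lower semicontinuous. Let $u$ be a global minimum, and put $\kappa=K(t(u))\ge a$. Then $u$ solves the Neumann problem for
$$-\kappa\Delta_pu+\tilde h(x,u)=0 .\tag{11}$$
The sign of $\tilde h$ gives $|u|\le(C_0+1)L$.

Let $\bar u$ be the truncation of $u$ between $\underline v$ and $\overline v$. Use the convexity of $|\cdot|^p$, together with the inequalities for $\overline v$ and $\underline v$ with coefficient $a$, tested with $(u-\overline v)^+$ and $(\underline v-u)^+$. This gives
$$0\ge\tilde J(u)-\tilde J(\bar u)\ge\frac{cM}{L^2}\int_\Omega(u-\bar u)^2dx-\frac2p\sup|\chi| .$$
Hence $\|u-\bar u\|_1=o(L)$.

Choose $y_*>0$ such that $v_3\ge c>0$ on $[0,y_*]$ and $v_4\le0$ on $[Y-y_*,Y]$. On each ray through a shell of $E$, and for $y\in[0,y_*]$, the values of $\bar u$ at $y$ and at $y+Y-y_*$ differ by at least $cL$. Integrating over $y$ and over the rays, and summing over $E$, we get
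$$\sigma\int_\Omega|\nabla u|\,dx\ge cL-C\|u-\bar u\|_1 .$$
Therefore $t(u)\ge cM$ for large $L$.

By $(11)$, $\int_\Omega\tilde h(x,u)u\,dx=-\kappa t(u)$. Also, $\tilde h(x,\cdot)$ has Lipschitz constant at most $CM/L^2$. So, for $0<s<1$,
$$0\le\tilde J((1+s)u)-\tilde J(u)\le-s(\kappa-a)t(u)+Cs^2(t(u)+M)+\frac2p\sup|\chi| .$$
Taking $s=M^{-1/2}$, we obtain $\kappa-a\le CM^{-1/2}$. Thus $\kappa\in I$ for large $L$, uniformly in $E$.

We can now test $(11)$ with $(u-\overline v)^+$ and $(\underline v-u)^+$, and compare with the inequalities for $\overline v$ and $\underline v$ with coefficient $\kappa$. This gives $\underline v\le u\le\overline v$. Hence $u$ solves $(P_\gamma)$. △

REMARK 3. - Non-uniqueness caused by the degeneracy of the $p$-Laplacian was observed in [7] for $p>2$ and in [8] for $p<2$. Combining independent local choices by means of sub- and supersolutions is a familiar device for semilinear equations with small diffusion; see, for instance, [2]. In Theorems 5 and 6 the coefficients are fixed, and only $\gamma$ is at our disposal.

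PROOF OF THEOREM 1. Assertion $(i)$ follows from Theorem 2. If $\deg g=1$, a rescaling of $\gamma$ reduces the problem to $g(\xi)=\xi$. A dense set meets every non-empty open set, so Theorems 5 and 6 give $(ii)$, and Theorem 4 gives the lower bound in $(iii)$. The upper bound follows from Theorem 3, with $a=1$, $\beta=1$, $\chi=0$ and $\lambda$ small.

It remains to study, among the polynomials of degree $d+1$ with positive leading coefficient, the set
$$\mathcal Z=\{f:V(f_{-\tau})>V(f)\text{ for all }\tau>0\}.$$
The function $V$ is lower semicontinuous and takes finitely many values. So it is locally constant on a dense open set, and $\mathcal Z$ is nowhere dense.

By $(6)$, the polynomial $f'$ belongs to $\mathcal C$, and hence so does every $f'*\mu-\theta$ with $\mu$ finitely supported. Thus $\tau\mapsto V(f_\tau)$ is non-increasing. It follows that $\mathcal Z$ is a Borel set and that, for each $f$, one has $f_\tau\in\mathcal Z$ for at most $(d-1)/2$ values of $\tau$. The linear maps $f\mapsto f_\tau$ have determinant $1$, so Fubini's theorem shows that $\mathcal Z$ has measure zero. △

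In the following two cases the number can be read off directly.

**COROLLARY 1.** - *Let $g(\xi)=\xi$, and let $f$ be a polynomial of degree $d+1$ such that $(f,g)$ is admissible.*

$(a)$ *If $f^{(4)}>0$ on $\mathbf R$, then $\mathcal N(2,f,g)=3$.*

$(b)$ *If $f'(\xi)+A\xi$ has $d$ simple real roots for some $A\ge0$, then $\mathcal N(2,f,g)=d$.*

PROOF. In case $(a)$, $(f_{-\tau})^{(4)}>0$ for small $\tau$. So $V(f_{-\tau})\le3$ by Rolle's theorem.

In case $(b)$, take $\mu=(1-\varepsilon)\delta_0+\varepsilon\delta_s$ with $\varepsilon=A/f''(s)$. As $s\to+\infty$, the coefficients of $f''*\mu$ tend to those of $f''+A$. Hence $V(f)=d$. △

REMARK 4. - By $(a)$, Theorem B is false with four solutions: take $p=2$, $n\le3$, $g(\xi)=\xi$ and $f(\xi)=\xi^4-\xi^2$. By $(b)$, every odd number $d\ge3$ is a value of $\mathcal N$. This happens even for potentials with only two wells and two inflection points. Indeed, take $f'(\xi)=Q(\xi)-A\xi$, where $Q$ is monic of degree $d$ with simple real roots and $A$ is large.

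Theorem 1 does not determine $\mathcal N$ on the exceptional set $\mathcal Z$. For example, if $f'(\xi)=\xi^5-\xi$, then $V(f)=3$, while $V(f_{-\tau})=5$ for every $\tau>0$. This leaves the following question.

**PROBLEM 1.** - What is $\mathcal N(2,f,g)$ for $f'(\xi)=\xi^5-\xi$ and $g(\xi)=\xi$? Does it depend on the dimension $n$?

&nbsp;

**References**

[1] H. AMANN, *Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces*, SIAM Rev., **18** (1976), 620-709.

[2] S. B. ANGENENT, J. MALLET-PARET and L. A. PELETIER, *Stable transition layers in a semilinear boundary value problem*, J. Differential Equations, **67** (1987), 212-242.

[3] L. BRÜLL and J. MAWHIN, *Finiteness of the set of solutions of some boundary-value problems for ordinary differential equations*, Arch. Math. (Brno), **24** (1988), 163-172.

[4] M. CALANCHI and B. RUF, *Nonlinearities and singularities in elliptic boundary value problems*, Discrete Contin. Dyn. Syst., doi:10.3934/dcds.2026101.

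[5] M. CALANCHI, C. TOMEI and A. ZACCUR, *Cusps and a converse to the Ambrosetti-Prodi theorem*, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5), **18** (2018), 483-507.

[6] P. T. CHURCH, E. N. DANCER and J. G. TIMOURIAN, *The structure of a nonlinear elliptic operator*, Trans. Amer. Math. Soc., **338** (1993), 1-42.

[7] M. DEL PINO, M. ELGUETA and R. MANÁSEVICH, *A homotopic deformation along $p$ of a Leray-Schauder degree result and existence for $(|u'|^{p-2}u')'+f(t,u)=0$, $u(0)=u(T)=0$, $p>1$*, J. Differential Equations, **80** (1989), 1-13.

[8] J. FLECKINGER-PELLÉ, J. HERNÁNDEZ, P. TAKÁČ and F. DE THÉLIN, *Uniqueness and positivity for solutions of equations with the $p$-Laplacian*, in "Reaction Diffusion Systems", Lecture Notes in Pure and Appl. Math., Vol. 194, 141-155, Dekker, 1998.

[9] R. ORTEGA, *A forced pendulum equation with many periodic solutions*, Rocky Mountain J. Math., **27** (1997), 861-876.

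[10] P. PUCCI and J. SERRIN, *A mountain pass theorem*, J. Differential Equations, **60** (1985), 142-149.

[11] B. RICCERI, *On a minimax theorem: an improvement, a new proof and an overview of its applications*, Minimax Theory Appl., **2** (2017), 99-152.

[12] B. RICCERI, *A more complete version of a minimax theorem*, arXiv:2104.00069 (2021).

[13] B. RUF, *Singularity theory and the geometry of a nonlinear elliptic equation*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), **17** (1990), 1-33.

[14] B. RUF, *Forced secondary bifurcation in an elliptic boundary value problem*, Differential Integral Equations, **5** (1992), 793-804.
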